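# Horizon-Free Sample Complexity for Data-driven Assemble-to-order Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an assemble-to-order (ATO) system with a general bill of materials and non-identical lead times can be controlled from $M$ demand samples. Let $H=1/(1-\gamma)$ be the effective horizon. Yu, Cai, Wang, and Deng obtained an optimality gap of order $H^2\sqrt{\log(M/\delta)/M}$ at confidence $1-\delta$. We construct a policy whose gap is of order $H\sqrt{\log(1/\delta)/M}$ for every ATO system with positive costs and bounded demand. The data needed for a given cost per period therefore do not grow with the horizon, and the logarithm of $M$ is unnecessary. For sparse bills of materials and bounded cost ratios, the gap is also linear, rather than quadratic, in the number of products. A lower bound shows that the dependence on the horizon, sample size, confidence, and number of products is optimal. The guarantee is statistical: the policy solves a finite but very large linear program.

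## 1 Introduction

An ATO manufacturer buys components in advance and assembles products once demand is known. Products share components, and components have different lead times, so the optimal policy has no known simple form. When the demand distribution is unknown, this policy must be learned from data.

The closest earlier result is due to Yu, Cai, Wang, and Deng [11, Theorem 3]. With probability at least $1-\delta$, their convex fitted Q-iteration (CFQI) has optimality gap at most

$$
\frac{V^*(s;F)}{\sqrt M}+8\varepsilon_mH^3+O\Big(\bar a\bar c\,p^2H^2\sqrt{\tfrac1M\log\tfrac{\bar aM}{\alpha\delta}}\Big). \tag{1}
$$

Here $p$ is the state-action dimension, $\varepsilon_m$ is the error of a regression oracle, $\alpha$ is a damping rate, and $\bar a,\bar c$ bound the bill of materials and the costs. For accuracy $\varepsilon$ per period, (1) asks for at least order $p^4H^2/\varepsilon^2$ samples.

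Better rates are known for a single item, where base-stock policies are optimal [2, 5, 10]. With stationary demand and zero lead time, Qin, Simchi-Levi, and Zhu [5] and Han, Fan, Zhang, and Zhou [2] obtain gaps linear in the horizon. Both papers also show that estimating the optimal cost can be strictly harder than learning a policy. This is an obstacle for arguments that, like the one in [11], estimate value functions uniformly. For general stationary programs, Shapiro and Cheng [8] study the asymptotic error of the estimated optimal value. To our knowledge, two questions remain open for ATO systems:

1. **Horizon Dependence:** Can the sample size be independent of the discount factor when no base-stock structure is available?
2. **Optimal Rate:** Are the logarithm of $M$ and the quadratic dependence on dimension in (1) necessary?

**Our Contributions.** We answer yes to the first question and no to the second.

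First, Theorem 1 gives a gap of order $H/\sqrt M$ with no oracle error. It allows rare and correlated demands and arbitrary initial stock. The proof passes to a Bayesian problem and tracks the posterior mean of a near-optimal plan. The main difficulty is that orders cannot be reversed, so a tracking error may last for the whole horizon. We show that an optimal plan can be made to clear such errors at any small rate $\alpha$, at a cost of only $O(\alpha)$ per period.

Second, Theorem 2 gives a lower bound for all admissible policies, including those that keep learning while they operate. For slow-moving products it also matches the dependence on the lead time.

Several ingredients come from earlier work. Combining minimax duality with a bound on accumulated posterior information follows Bubeck et al. [1], who build on Russo and Van Roy [7]. Reiman, Wan, and Wang [6] control ATO systems by tracking targets. Our greedy allocation is close to [11, Lemma 5]. Damping also appears in [11], where it modifies the dynamics; here it constrains decisions in the original system.

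## 2 Data-driven ATO as a Markov Decision Process

We use the model of [11]. There are $m$ products and $n$ components, and one unit of product $i$ uses $A_{ij}\in\{0\}\cup[1,\infty)$ units of component $j$. The matrix $A$ has no zero row or column, and its row and column sums are at most $\bar a$.

The state in period $t\ge0$ consists of the stock $x(t)$, the backlog $\tilde u(t)$ including the new demand, and the pipeline. The manufacturer assembles $y(t)\ge0$, subject to $A^\top y(t)\le x(t)$ and $y(t)\le\tilde u(t)$, and places nonnegative orders. Under the timing of [11], an order with lead time $L_j$ decided in period $t$ is first usable in period $t+\ell_j$, where $\ell_j=L_j+1\ge2$. Let $\ell=\max_j\ell_j$. The period cost is
$$h^\top(x(t)-A^\top y(t))+b^\top(\tilde u(t)-y(t)),\qquad h,b>0.$$

Demands $d(1),d(2),\dots$ are i.i.d. with an unknown law $F\in\mathcal D$. The class $\mathcal D$ contains all laws on $[0,\bar d]^m$ whose coordinate means are at most $\bar\mu\le\bar d$. Taking $\bar\mu=\bar d$ gives the full class of [11]. We observe $M$ independent historical draws from $F$.

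An admissible policy may use the demands seen so far and an independent random seed. Its expected $\gamma$-discounted cost from the initial state $s$ is $V^\pi(s;F)$, and $V^*=\inf_\pi V^\pi$. Define

$$
\beta=\max_i\,(b+Ah)_i,\qquad \rho=\frac{\beta}{\min_ib_i},\qquad \sigma=\bar d+\sqrt{\ell\bar\mu\bar d},
$$
$$
W=m\sigma H+\sum_{t<\ell}\gamma^t\big(\|\tilde u(0)\|_1+tm\bar\mu\big),\qquad
\Lambda=2+\log\Big(\bar a^2\Big(1+\frac{\ell\bar\mu+\|\tilde u(0)\|_\infty}{\bar d}\Big)\Big).
$$

The sum in $W$ accounts for the first lead time. Neither $\Lambda$ nor the bound $W/H\le m(\sigma+\ell\bar\mu)+\|\tilde u(0)\|_1$ depends on $\gamma$ or $M$.

## 3 Algorithm and Theoretical Guarantees

We work with cumulative quantities. Let $D(t)=\tilde u(0)+d(1)+\dots+d(t)$. Let $X^0(t)$ be the initial stock plus the part of the initial pipeline delivered by period $t$. A *plan* $P=(X,Y)$ consists of a nondecreasing cumulative supply $X$ and a nondecreasing cumulative assembly $Y$ such that:

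- $Y(t)$ is a function of $d(1),\dots,d(t)$, and $0\le Y(t)\le D(t)$;
- $X_j(t)$ is a function of $d(1),\dots,d(t-\ell_j)$, and equals $X^0_j(t)$ for $t<\ell_j$.

In particular $X\ge X^0$. A plan may use more components than it has, at a penalty. Its cost is $J(P;F)=\sum_t\gamma^t\mathbb E\varphi_t$, where
$$
\varphi_t=h^\top\big(X(t)-A^\top Y(t)\big)+b^\top\big(D(t)-Y(t)\big)+\beta\big\|(A^\top Y(t)-X(t))^+\big\|_1 .
$$
Lemma 1 converts any plan into an admissible policy of no greater cost.

Truncating $X(t)$ at $X^0(t)+A^\top(\tilde u(0)+t\bar d\mathbf 1)$ never raises the cost, so the algorithm considers only truncated plans. For these, $0\le\varphi_t=O(t+1)$ uniformly. Hence any sufficiently large $T$ and sufficiently fine net satisfy Step 2 below.

**Algorithm 1: Minimax Planning.**

*Input:* the sample, the initial state $s$, and $\delta\in(0,1)$. Put $\varepsilon_0=\beta W/M$.

1. Round all demands down to the grid $\mathcal G\subset[0,\bar d]^m$ of mesh $\bar d/(MH)$. Let $\mathcal F$ be the laws in $\mathcal D$ supported on $\mathcal G$.
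2. Choose $T\ge\ell$ such that holding any plan constant after period $T$ changes its cost by at most $\varepsilon_0$. Choose a finite $\mathcal F_0\subset\mathcal F$ such that every $F\in\mathcal F$ has an $F_0\in\mathcal F_0$ with
$$\mathrm{TV}(F^M,F_0^M)\le\delta/2,\qquad \sup_P|J(P;F)-J(P;F_0)|\le\varepsilon_0 .$$
3. Let $\mathcal Q$ be the polytope of laws on $\mathcal F_0\times\mathcal G^M$ with $Q(F,S)\le(2/\delta)Q(F)F^M(S)$. Over plans that are constant after period $T$, solve
$$
\min_{(P_S)_{S\in\mathcal G^M}}\ \max_{Q\in\mathcal Q}\ \mathbb E_Q\Big[J(P_S;F)-\min_PJ(P;F)\Big]. \tag{2}
$$

*Output:* the policy $\hat\pi$ that takes $S$ to be the rounded sample, runs $P_S$ on the rounded demands, and converts it by Lemma 1.

Problem (2) is a finite linear program and does not involve the unknown law. The work lies in bounding its value.

**Theorem 1 (Horizon-Free Error).** *There is an absolute constant $C$ such that the following holds for every ATO system, initial state $s$, and $F\in\mathcal D$. If $M\ge\ell\Lambda(\Lambda+\log(1/\delta))$, then with probability at least $1-\delta$,*
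$$
V^{\hat\pi}(s;F)-V^*(s;F)\le C\,\bar a\rho^2\beta\,W\sqrt{\frac{\ell\,\Lambda\,(\Lambda+\log(1/\delta))}{M}} .
$$

To compare with (1), take $\bar\mu=\bar d$, $\|\tilde u(0)\|_\infty\le\bar d$, and $H\ge\ell^{3/2}$. Then $W\sqrt\ell=O(\bar d\,m\ell H)$ and $\Lambda=O(\log(\bar a\ell))$. The factor $p^2H^2\sqrt{\log M}$ is thus replaced by $m\ell H\log(\bar a\ell)$, where $m\ell\le\bar ap$. Unlike (1), our constant depends on the cost ratio $\rho$. Such ratios are common in sampling guarantees for inventory models [4], and $\rho=11/6$ in the N-system of [11].

**Theorem 2 (Lower Bound).** *Let $A=I_m$, $h=b=\mathbf 1$, $\ell_j=\ell$ for all $j$, and $s=0$. Suppose that $\bar\mu\ge\bar d/\ell$, $H\ge2\ell$, and $\delta\le1/8$. For every map from samples to admissible policies, there is an $F\in\mathcal D$ under which, with probability at least $\delta$, the optimality gap is at least*
$$
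\frac{m\bar dH}{61}\sqrt{\ell\,\min\Big\{\frac{\log(1/(4\delta))}{M},\frac1H\Big\}} .
$$

Suppose that $M$ exceeds a large constant times $H\log(1/\delta)$. For these systems and any fixed lead time, the two theorems give the minimax gap $\Theta\big(m\bar dH\sqrt{\log(1/\delta)/M}\big)$. For slow-moving products, meaning $\bar\mu=\bar d/\ell$, they give
$$\Theta\Big(m\bar dH\sqrt{\ell\log(1/\delta)/M}\Big)$$
with absolute constants.

## 4 Conclusion

Per period, a general ATO system can be controlled at the rate at which a mean is estimated, uniformly in the discount factor. Three questions remain. Problem (2) is at least exponentially large, and we do not know whether CFQI or any efficient method attains its rate. We do not know whether the dependence on $\rho$ is necessary. Finally, for $\bar\mu=\bar d$ and long horizons, our two bounds differ by a factor of order $\sqrt\ell\log\ell$.

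# Appendix

## A Notation and Damped Plans

The symbol $\lesssim$ hides absolute constants. For a vector $w$ indexed by products, write $w^j=(A^\top w)_j$. Likewise, $\bar d^j=\bar d\sum_iA_{ij}$ and $\sigma^j=\sigma\sum_iA_{ij}$. Put
$$
\kappa_j=\frac\beta{h_j}\ge1,\qquad \iota=\frac{\Lambda(\Lambda+\log(1/\delta))}M,\qquad \nu=\frac\Lambda{\Lambda-1}\in(1,2].
$$
The hypothesis of Theorem 1 is $\ell\iota\le1$. For a process $f$, write
$$\langle f\rangle=\sum_t\gamma^t\,\mathbb Ef(t),\qquad [\![f]\!]=\sum_t\gamma^t\|f(t)\|_{L^\nu}.$$
Let $J^*(F)$ be the infimum of $J(P;F)$ over all plans, and let $\mu$ be the mean of $F$.

Given an estimate $\hat\mu\in[0,\bar\mu]^m$, define
$$
\theta_j=\min\Big\{2\kappa_j\ell\hat\mu^j,\sqrt{2\kappa_j\ell\hat\mu^j\bar d^j}\Big\}\le\sqrt{2\kappa_j}\,\sigma^j,\qquad q_j=\ell_j\hat\mu^j+\theta_j .
$$
The *supply envelope* is $U_j(t)=X^0_j(t)$ for $t<\ell_j$, and
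$$U_j(t)=\max\{X^0_j(t),\,D^j(t-\ell_j)+q_j\}\qquad\text{for }t\ge\ell_j.$$

A plan with $X\le U$ is described by its *slack* $v=(U-X,\,D-Y)\in\mathbb R_+^{n+m}$. Let $e(t)\ge0$ be the increment of $(U,D)$ in period $t$. The plan is nondecreasing exactly when $v(t)\le v(t-1)+e(t)$.

**Definition 1.** A plan with $X\le U$ is *$\alpha$-damped* if $v(t)\le(1-\alpha)(v(t-1)+e(t))$ for all $t\ge1$.

## B Theoretical Results

**Lemma 1 (Exact Penalty).** *Every plan can be converted, without knowledge of $F$, into an admissible policy whose cost in each period $t$ is at most $\varphi_t$.*

**Lemma 2 (Rounding).** *Let $F^\circ\in\mathcal F$ be the rounded version of $F\in\mathcal D$. A plan $P$ for the rounded demands is a plan for the true demands, and $J(P;F)\le J(P;F^\circ)+\varepsilon_0$. Moreover, $J^*(F^\circ)\le V^*(s;F)+\varepsilon_0$.*

**Lemma 3 (Backlog Moments).** *Every $F\in\mathcal F$ has an optimal plan $(X,Y)$ with $A^\top Y\le X$. Its backlog $u=D-Y$ satisfies*
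$$\langle\|u\|_1\rangle\le\rho W,\qquad \langle\|u\|_2^2\rangle^{1/2}\lesssim\rho\,\mathrm e^{\Lambda}\bar d\sqrt{mH}.$$

For this optimal plan, put $g=(U-X)^+$ and $\epsilon_j=\ell|\hat\mu^j-\mu^j|$. For $t\ge\ell_j$, let $N_j(t)=D^j(t)-D^j(t-\ell_j)$. Since $X_j\ge\max\{X_j^0,\,D^j-u^j\}$,
$$
g_j(t)\le\theta_j+G_j(t),\qquad G_j(t):=\epsilon_j+|N_j(t)-\ell_j\mu^j|+u^j(t). \tag{3}
$$
For $t<\ell_j$ we have $g_j(t)=0$ and set $G_j(t)=0$. Note that $\|N_j(t)-\ell_j\mu^j\|_{L^2}\le\sigma^j$.

**Lemma 4 (Cost of Damping).** *For $F\in\mathcal F$ and $0<\alpha\le1/(\rho\ell)$, there is an $\alpha$-damped plan $P^\alpha$ with slack at most $(g,u)$ and*
$$J(P^\alpha;F)-J^*(F)\lesssim\bar a\rho\beta\big(\ell H\|\hat\mu-\mu\|_1+\alpha\ell\rho^2W\big).$$

In the remaining statements, $(F,S)$ has law $Q\in\mathcal Q$ and $S=(\xi_1,\dots,\xi_M)$. Given $(F,S)$, future demands are i.i.d. with law $F$. Let $M_0=\lfloor M/2\rfloor$, and let $\hat\mu$ be the mean of $\xi_1,\dots,\xi_{M_0}$, clipped coordinatewise at $\bar\mu$. Let $\mathcal A_{k,r}$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_k$ and $d(1),\dots,d(r)$.

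**Lemma 5 (Posterior Stability).** *Let $v\ge0$ be a function of $F$, $\xi_1,\dots,\xi_{M_0}$, and $d(1),\dots,d(r)$. Put*
$$\Gamma_k(v,r)=\mathbb E\Big(\sqrt{\mathbb E[v\mid\mathcal A_{k,r+1}]}-\sqrt{\mathbb E[v\mid\mathcal A_{k,r}]}\Big)^2 .$$
*The average of $\Gamma_k(v,r)$ over $M_0\le k<M$ is $\lesssim\iota\|v\|_{L^\nu}$.*

**Lemma 6 (Tracking).** *Let $P^\alpha$ be an $\alpha$-damped plan chosen as a function of $(F,\hat\mu)$, with component slacks $v_j$ and product slacks $v_i$. There are plans $P_S$, chosen as a function of $S$ alone, with*
$$
\mathbb E_Q\big[J(P_S;F)-J(P^\alpha;F)\big]\lesssim\Big(\frac\iota\alpha+\sqrt{\ell\iota}\Big)\Big(\bar a\beta\sum_i[\![v_i]\!]+\sum_j\sqrt{h_j\beta}\,[\![v_j]\!]\Big).
$$

## C Proofs

### C.1 Preliminaries

*Proof of Lemma 1.* Place orders according to $X$, and build the actual cumulative assembly $\tilde Y$ greedily. Start from $\tilde Y(t-1)$, with $\tilde Y(-1)=0$. Raise each coordinate in turn as far as the constraints $\tilde Y\le Y(t)$ and $A^\top\tilde Y\le X(t)$ allow. The starting point is feasible because $X$ and $Y$ are nondecreasing.

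Each product with $\tilde Y_i<Y_i$ uses an exhausted component; assign it to one. Nonzero entries of $A$ are at least one, so the products assigned to $j$ have total lag at most $Y^j-\tilde Y^j=Y^j-X_j$. Hence $\|Y-\tilde Y\|_1\le\|(A^\top Y-X)^+\|_1$. Replacing $Y$ by $\tilde Y$ raises the first two terms of $\varphi_t$ by at most $\beta\|Y-\tilde Y\|_1$ and removes the third. ∎

*Proof of Lemma 2.* The rounded cumulative demand satisfies $D^\circ\le D$ and $\beta\langle\|D-D^\circ\|_1\rangle\le\beta m\bar dH/M\le\varepsilon_0$. This gives the first claim.

For the second, take the cumulative quantities $(X,Y)$ of an admissible policy of finite cost. Replace $Y$ by $\min(Y,D^\circ)$ and $D$ by $D^\circ$. The backlog does not increase, and the discounted holding cost rises by at most $\varepsilon_0$. Now take conditional expectations given the whole rounded demand sequence. This preserves the linear constraints, including $A^\top Y\le X$, and hence the expected cost. By independence across periods, the result is a plan for the rounded demands. ∎

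*Proof of Lemma 3.* Truncated plans on grid histories form a compact set in the product topology, and $J$ is continuous on it. So an optimal plan exists. By Lemma 1 we may take $A^\top Y\le X$.

*First moment.* The optimal plan has $\varphi_t\ge h^\top(X^0-A^\top D)^++b^\top u$. Put $\tilde D(t)=D(t-\ell)+\ell\mu$ for $t\ge\ell$, and $\tilde D(t)=0$ otherwise. The plan $\big(\max(X^0,A^\top\tilde D),\,\min(\tilde D,D)\big)$ has period cost at most $h^\top(X^0-A^\top D)^++\beta\|D-\tilde D\|_1$. Therefore $\langle b^\top u\rangle\le\beta\langle\|D-\tilde D\|_1\rangle\le\beta W$.

*Second moment.* Set all processes to zero at negative times, and write $\Delta f(t)=f(t)-f(t-\ell)$. Fix a product $i$ and a level $z>0$. Let $Y'_i=\max(Y_i,D_i-z)$, leave the other products unchanged, and let $X'_j(t)=\max\{X_j(t),Y'^j(t-\ell)\}$.

The holding term does not increase, and the backlog cost falls by $b_i(u_i-z)^+$. Component $j$ can be short only if $A_{ij}\ge1$ and $u_i(t)>z$. In that case $\Delta Y_i'(t)\le\Delta D_i(t)$, so the shortage is at most
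$$\Delta Y'^j(t)\le\Delta Y^j(t)+\Delta D^j(t)=2\Delta D^j(t)+u^j(t-\ell)-u^j(t).$$
Use the optimality of $(X,Y)$ and integrate over $z$:
$$
\tfrac12b_i\langle u_i^2\rangle\le\beta\sum_jA_{ij}\big\langle u_i(t)\big(2\Delta D^j(t)+u^j(t-\ell)-u^j(t)\big)\big\rangle .
$$
Since $u_i(t)\le u_i(t-\ell)+\Delta D_i(t)$ and $\gamma^\ell\le1$,
$$\big\langle u_i(t)(u^j(t-\ell)-u^j(t))\big\rangle\le\big\langle\Delta D_i(t)\,u^j(t-\ell)\big\rangle .$$
Sum over $i$, and apply Cauchy–Schwarz with $\|AA^\top\|_2\le\bar a^2$. All sums are finite, so $\langle\|u\|_2^2\rangle^{1/2}\le6\rho\bar a^2\langle\|\Delta D\|_2^2\rangle^{1/2}$. The bound $\|\Delta D_i(t)\|_{L^2}\lesssim\|\tilde u(0)\|_\infty+\ell\bar\mu+\bar d$ finishes the proof. ∎

### C.2 Proof of Theorem 1

**Proof Roadmap.** By minimax duality, it suffices to find good plans for each fixed $Q$. Lemma 4 damps the optimal plan, and Lemma 6 tracks the damped plan without knowing $F$. Lemma 3 bounds the norms that appear. Lemmas 4–6 are proved in Sections C.3–C.5.

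Fix $Q\in\mathcal Q$. Given $F$, every event has $Q$-probability at most $2/\delta$ times its $F^M$-probability. Bernstein's inequality and $\ell\iota\le1$ therefore give
$$
\ell\,\|\hat\mu_i-\mu_i\|_{L^2}\lesssim\ell\big(\sqrt{\bar\mu\bar d\iota}+\bar d\iota\big)\le\sigma\sqrt{\ell\iota}. \tag{4}
$$

By interpolation,
$$\|f\|_{L^\nu}\le\|f\|_{L^1}^{1-2/\Lambda}\|f\|_{L^2}^{2/\Lambda}\le\mathrm e^2\big(\|f\|_{L^1}+\mathrm e^{-\Lambda}\|f\|_{L^2}\big).$$
The bounds of Lemma 3 hold for every $F$, hence under $Q$. With Cauchy–Schwarz they yield $\sum_i[\![u_i]\!]\lesssim\rho W$. By (3) and (4), $[\![g_j]\!]\lesssim\sqrt{\kappa_j}\,\sigma^jH+\sum_iA_{ij}[\![u_i]\!]$. Thus $\sum_j\sqrt{h_j\beta}\,[\![g_j]\!]\lesssim\bar a\rho\beta W$.

Take $\alpha=\rho^{-1}\sqrt{\iota/\ell}\le1/(\rho\ell)$. Lemmas 4 and 6 give plans with
$$
\mathbb E_Q[J(P_S;F)-J^*(F)]\lesssim\bar a\rho\beta W\Big(\sqrt{\ell\iota}+\alpha\ell\rho^2+\frac\iota\alpha\Big)\lesssim\bar a\rho^2\beta W\sqrt{\ell\iota}.
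$$
Truncating these plans and holding them constant after period $T$ costs at most $\varepsilon_0\le\beta W\sqrt{\ell\iota}$. The objective in (2) is continuous, convex in the plans, and linear in $Q$, on compact convex sets. By the minimax theorem, the value $\varepsilon^*$ of (2) satisfies $\varepsilon^*\lesssim\bar a\rho^2\beta W\sqrt{\ell\iota}$.

Let $(P_S)$ solve (2), and fix $F_0\in\mathcal F_0$. The bracket in (2) exceeds $\varepsilon^*$ with $F_0^M$-probability less than $\delta/2$. Otherwise, conditioning on that event would give a $Q\in\mathcal Q$ with objective above $\varepsilon^*$.

Now let $F$ be the true law, and let $F_0$ be the net point of $F^\circ$. By Step 2, $J(P_S;F^\circ)-J^*(F^\circ)\le\varepsilon^*+3\varepsilon_0$ with probability at least $1-\delta$. On this event, Lemmas 1 and 2 bound the optimality gap by $\varepsilon^*+5\varepsilon_0$. ∎

### C.3 The Coupling Arguments

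*Proof of Lemma 4.* For each $r\ge1$ we build a plan on the periods $t\ge r$ that *restarts* at $r$. Its slack is zero in period $r$ and at most $(g,u)$ afterwards.

In period $t$, average these plans with weights $\alpha(1-\alpha)^{t-r}$ for $1\le r\le t$, and give the remaining weight $(1-\alpha)^t$ to $(\min(X,U),Y)$. The newest plan has zero slack and all the plans are nondecreasing, so the average is $\alpha$-damped. By convexity, its cost is at most the average cost. With $\omega=\gamma(1-\alpha)$, period $r+k$ of restart $r$ has discounted weight $\alpha\gamma^r\omega^k$.

**Step 1: a supply target.** Fix $r$, and let $Y'(t)=\max(Y(t),D(r))$. The lead $a(k)=Y'(r+k)-Y(r+k)$ is nonincreasing in $k$ and at most $u(r+k)$. Put
$$\zeta_j=2\bar a\rho\,\ell\mu^j,\qquad f_j(k)=\min\{a^j(k),\zeta_j\}.$$
Define $\tilde X_j(t)=X_j(t)$ for $r\le t<r+\ell$, and
$$\tilde X_j(t)=\max\{X_j(t)+f_j(k),\ Y'^j(t-\ell)\}\qquad\text{for }t=r+\ell+k,\ k\ge0 .$$
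This target is known in period $t-\ell_j$, but it need not be monotone. It covers a small lead with extra stock and a large lead by ordering after use.

We compare the cost of $(\tilde X,Y')$ with that of $(X,Y)$. In period $r+k$ the backlog cost falls by $b^\top a(k)$. In the first $\ell$ periods, the holding term does not rise and the shortage of $j$ is at most $u^j(t)$.

For $t=r+\ell+k$, the quantity $\tilde X_j-Y'^j$ exceeds $X_j-Y^j$ by at most $f_j(k)-f_j(k+\ell)$. These nonnegative differences sum to at most $\ell u^j(r)$. Let $I_k=\mathbf 1\{a^j(k)>\zeta_j\}$. There is no shortage of $j$ if $I_k=0$. Since $Y'$ has smaller increments than $Y$, the shortage is at most
$$
I_k\big(Y^j(t)-Y^j(t-\ell)\big)=I_k\big(D^j(t)-D^j(t-\ell)\big)+I_k\big(u^j(r+k)-u^j(r+k+\ell)\big).
$$
We may raise the weight of this nonnegative quantity from $\omega^{k+\ell}$ to $\omega^k$. Since $I_k$ is known in period $t-\ell$, the first term has mean $\ell\mu^j\mathbb EI_k\le\mathbb Ea^j(k)/(2\bar a\rho)$. Since $\omega^kI_k$ is nonincreasing, the weighted second terms sum to at most $\sum_{k<\ell}\omega^ku^j(r+k)$.

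Now $\beta\sum_ja^j(k)\le\bar a\rho\,b^\top a(k)$. The $\omega$-weighted expected change in cost is therefore at most
$$
-\frac12\sum_k\omega^k\,\mathbb E\,b^\top a(k)+2\beta\sum_j\mathbb E\Big[\ell u^j(r)+\sum_{k<\ell}\omega^ku^j(r+k)\Big]. \tag{5}
$$
Summed over $r$ with weights $\alpha\gamma^r$, the second term is at most $4\alpha\ell\bar a\rho\beta W$. We keep the first term for Step 3.

**Step 2: capping.** Replace $\tilde X_j(t)$ by $\min(\tilde X_j(t),U_j(t))$. This changes nothing for $t<\ell_j$. For $t\ge\ell_j$, both quantities are known in period $t-\ell_j$, and $Y'^j(t)\le D^j(t-\ell_j)+N_j(t)$. Hence the expected cost rises by at most
$$\int_{q_j}^\infty\big(\beta\,\mathbb P(N_j>z)-h_j\big)^+dz .$$

If $\mu^j\le2\hat\mu^j$, Markov's or Chebyshev's inequality gives $\mathbb P(N_j>\ell_j\mu^j+\theta_j)\le1/\kappa_j$, so the integral is at most $\beta\epsilon_j$. Otherwise it is at most $\beta\ell\mu^j\le2\beta\epsilon_j$. The same argument applies to $(\min(X,U),Y)$. In total, capping costs at most $2\bar a\beta\ell H\|\hat\mu-\mu\|_1$.

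**Step 3: monotonicity.** The restart plan is $(X',Y')$, where
$$X'_j(t)=\max\Big\{U_j(r),\ \max_{r\le t'\le t}\min\big(\tilde X_j(t'),U_j(t')\big)\Big\}.$$
It is nondecreasing, respects the lead times, and has the required slack. Its further cost is at most $h^\top B(t)$, where $B=X'-\min(\tilde X,U)$ satisfies $0\le B\le g$.

Let $\tau=\tau_j(t)$ count the periods $t'\le t$ with $U_j(t')>X_j(t)$. These are the last $\tau$ periods, and in each of them $U_j(t')=D^j(t'-\ell_j)+q_j$. Suppose that $t=r+\ell+k$ and $B_j(t)>0$. Then $B_j(t)=X'_j(t)-\tilde X_j(t)$, and there are two cases.

- The maximum is $U_j(r)$. Then $k<\tau$, and $B_j(t)\le q_j$ because $\tilde X_j(t)\ge D^j(r)$.
- The maximum is attained at some $t'<t$. As $X$ and $Y'$ are nondecreasing, $t'=r+\ell+k'$ with $k'\ge0$ and $\tilde X_j(t')=X_j(t')+f_j(k')$. Also $k'>k-\tau$, and $B_j(t)\le f_j(k')-f_j(k)\le\zeta_j$.

Put $K=1+\lceil2\rho\rceil$ and $\chi_j=q_j+\zeta_j$. In both cases,
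$$
B_j(t)\le\min(\chi_j,g_j(t))\,\mathbf 1\{k<K\tau_j(t)\}+\big[f_j(k-\lfloor k/K\rfloor)-f_j(k)\big]. \tag{6}
$$

The map $k\mapsto k-\lfloor k/K\rfloor$ takes each positive multiple of $K-1$ twice and every other nonnegative integer once. The sequence $\omega^kf_j(k)$ is nonincreasing. Therefore
$$
\sum_jh_j\sum_k\omega^k\big[f_j(k-\lfloor k/K\rfloor)-f_j(k)\big]\le\frac1{K-1}\sum_k\omega^k\sum_jh_ja^j(k)\le\frac12\sum_k\omega^kb^\top a(k).
$$
The first term of (5) pays for this. After summing over $r$, the cost that remains from the first $\ell$ periods and from (6) is at most
$$
\sum_jh_j\big\langle\alpha\ell g_j+\min(\chi_j,g_j)\min(1,\alpha K\tau_j)\big\rangle. \tag{7}
$$

**Step 4: bounding (7).** Put $\beta_j=\bar a\rho h_j+\beta$ and $\Omega=\rho W+\ell H\|\hat\mu-\mu\|_1$. Then
$$\sum_jA_{ij}\beta_j\le2\bar a\rho\beta,\qquad h_j\chi_j\le3\beta_j\ell\max(\mu^j,\hat\mu^j).$$
By (3) and Lemma 3, the terms $\alpha\ell g_j$ contribute $\lesssim\alpha\ell\bar a\beta\Omega$. Components with $\hat\mu^j\ge2\mu^j$ have $h_j\chi_j\le6\beta_j\epsilon_j$, so their remaining terms contribute $\lesssim\bar a\rho\beta\ell H\|\hat\mu-\mu\|_1$.

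Now let $\hat\mu^j<2\mu^j$. If $\tau\ge1$, the $\tau-1$ demands for component $j$ ending in period $t-\ell_j$ sum to $U_j(t)-U_j(t-\tau+1)<g_j(t)$. Kingman's inequality [3] states that a random walk with i.i.d. steps of mean $-c<0$ and variance $\varsigma^2$ has expected supremum at most $\varsigma^2/(2c)$. Apply it to the steps $\mu^j/2-d^j$, read backwards in time, whose variance is at most $\mu^j\bar d^j$. We obtain
$$\mu^j\tau_j(t)\le2g_j(t)+Z_j(t),\qquad Z_j(t)\ge0,\quad\mathbb EZ_j(t)\le3\bar d^j .$$

Combine this with (3) and the inequality $\theta\min(\chi,\theta+G)\le\theta^2+\chi G$:
$$\min(\chi_j,g_j)\,\mu^j\tau_j\le2\theta_j^2+\chi_j(4G_j+Z_j).$$
Since $h_j\theta_j^2\le4\beta\ell\mu^j\bar d^j$ and $h_j\chi_j\le6\beta_j\ell\mu^j$, these components contribute
$$\lesssim\alpha K\ell\sum_j\beta_j\langle\bar d^j+G_j\rangle\lesssim\alpha\ell\bar a\rho^2\beta\,\Omega .$$
Adding all contributions and using $\alpha\ell\rho\le1$ proves the lemma. ∎

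### C.4 The Information Arguments

*Proof of Lemma 5.* We compare the next demand with the next sample point. Let $F_k$ be the law of $\xi_{k+1}$ given $(F,\xi_1,\dots,\xi_k)$ under $Q$. With the Euclidean norm on $\mathbb R^{\mathcal G}$, put $\eta_k=\|\sqrt{F_k}-\sqrt F\|^2$ and $\eta=\sum_{k<M}\eta_k$.

The conditional mean of $\sqrt{F(\xi_{k+1})/F_k(\xi_{k+1})}$ is $1-\eta_k/2\le\mathrm e^{-\eta_k/2}$. Multiplying over $k$ gives
$$\mathbb E\Big[\mathrm e^{\eta/2}\sqrt{F^M(S)/Q(S\mid F)}\Big]\le1 .$$
By the definition of $\mathcal Q$, $\mathbb E\,\mathrm e^{\eta/2}\le\sqrt{2/\delta}$. Hence $\|\eta\|_{L^\Lambda}\lesssim\Lambda+\log(1/\delta)$.

For $k\ge M_0$, write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal A_{k,r}]$ and $v_k=\mathbb E_kv$. Given $F$ and $\mathcal A_{k,r}$, the value of $v$ is fixed, $d(r+1)$ has law $F$, and $\xi_{k+1}$ has law $F_k$. Bayes' rule gives
$$
\Gamma_k(v,r)=\mathbb E\big\|\sqrt{\mathbb E_k[vF]}-\sqrt{v_k\mathbb E_kF}\big\|^2,
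$$
$$
\mathbb E(\sqrt{v_{k+1}}-\sqrt{v_k})^2=\mathbb E\big\|\sqrt{\mathbb E_k[vF_k]}-\sqrt{v_k\mathbb E_kF_k}\big\|^2 .
$$
The map $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex. The triangle and Jensen inequalities yield
$$\Gamma_k(v,r)\le3\,\mathbb E(\sqrt{v_{k+1}}-\sqrt{v_k})^2+3\,\mathbb E[(v+v_k)\eta_k]. \tag{8}$$

We may assume $\mathbb Ev>0$. The sequence $(v_k)$ is a martingale, and $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. Telescoping, and then applying Jensen's inequality under the density $v/\mathbb Ev$, we get
$$
\sum_k\mathbb E(\sqrt{v_{k+1}}-\sqrt{v_k})^2\le\mathbb E\Big[v\log\frac v{\mathbb Ev}\Big]\le\Lambda\,(\mathbb Ev)\log\frac{\|v\|_{L^\nu}}{\mathbb Ev}\le\Lambda\|v\|_{L^\nu}.
$$
The exponents $\nu$ and $\Lambda$ are conjugate. By the Hölder and Doob inequalities,
$$\sum_k\mathbb E[(v+v_k)\eta_k]\le(1+\Lambda)\|v\|_{L^\nu}\|\eta\|_{L^\Lambda}.$$
Sum (8) over $k$ and divide by $M-M_0\ge M/2$. ∎

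### C.5 The Tracking Arguments

*Proof of Lemma 6.* For $y\ge0$, with the convention $0/0=0$, consider
$$\Phi(x,y)=\frac{((x-y)^+)^2}{x},\qquad\Psi(x,y)=\frac{((y-x)^+)^2}{y}.$$
As functions of $x\ge0$, both are continuous and convex. For $0<x_1<x_2$, the derivative of each increases by at most $2(x_2-x_1)/x_2$ between $x_1$ and $x_2$. Moreover $(x_2-x_1)^2/x_2\le4(\sqrt{x_2}-\sqrt{x_1})^2$. So if $x'\ge0$, $x=\mathbb E[x'\mid\mathcal A]$, and $y$ is $\mathcal A$-measurable, then
$$
\mathbb E\,\psi(x',y)\le\mathbb E\,\psi(x,y)+8\,\mathbb E(\sqrt{x'}-\sqrt x)^2\qquad\text{for }\psi\in\{\Phi,\Psi\}. \tag{9}
$$

**Step 1: restoring monotonicity.** Fix $k$ with $M_0\le k<M$. Write $\mathcal A_r=\mathcal A_{k,r}$, with $\mathcal A_r=\mathcal A_0$ for $r<0$. Fix one coordinate $v$ of the slack, and let $l=\ell_j$ for component $j$ and $l=0$ for a product. Define
$$\bar v(t)=\mathbb E[v(t)\mid\mathcal A_{t-l}],\qquad \bar v'(t)=\mathbb E[v(t-1)\mid\mathcal A_{t-l}].$$
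Since $e(t)$ is $\mathcal A_{t-l}$-measurable, damping gives $(1+\alpha)\bar v(t)\le\bar v'(t)+e(t)$.

Track $\bar v$ by $\tilde v(0)=\bar v(0)$ and $\tilde v(t)=\min\{\bar v(t),\,\tilde v(t-1)+e(t)\}$. Let $E(t)=\bar v(t)-\tilde v(t)\ge0$ be the tracking error, and put $\Phi_t=\Phi(\bar v(t),\tilde v(t))$. If $E(t)>0$, then $\tilde v(t)=\tilde v(t-1)+e(t)$ and
$$
\Phi(\bar v'(t),\tilde v(t-1))\ge\Phi(\bar v'(t)+e(t),\tilde v(t))\ge\Phi((1+\alpha)\bar v(t),\tilde v(t))\ge\Phi_t+\alpha E(t).
$$
The last step uses $\partial_x\Phi=1-y^2/x^2\ge(x-y)/x$ for $x>y$. The outer inequality is trivial if $E(t)=0$.

Apply (9) with $\mathbb E[\bar v'(t)\mid\mathcal A_{t-1-l}]=\bar v(t-1)$, and sum with weights $\gamma^t$. Since $\Phi_0=0$ and $v(t)=0$ for $t<l$,
$$
\alpha\langle E\rangle\le8\sum_{t\ge l}\gamma^t\,\Gamma_k(v(t),t-l). \tag{10}
$$

**Step 2: the cost.** Put $\lambda_j=\min\{1,\sqrt{\kappa_j\ell\iota}\}$. Let $P_S$ have product slacks $\tilde v_i$ and component slacks $(1-\lambda_j)\tilde v_j$. It is nondecreasing, respects the lead times, and does not use $F$. On histories of probability zero, let it stop ordering and assembling.

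Put $v^+(t)=\mathbb E[v(t)\mid\mathcal A_t]$. As a function of the slack, $\varphi_t$ is convex with $\mathcal A_t$-measurable coefficients. Hence $\mathbb E\varphi_t(v^+(t))\le\mathbb E\varphi_t(v(t))$. The period cost of $P_S$ exceeds $\varphi_t(v^+(t))$ by at most
$$
\bar a\beta\sum_iE_i+\sum_jh_j\big(v^+_j-(1-\lambda_j)\tilde v_j\big)+\beta\sum_j\big((1-\lambda_j)\bar v_j-v^+_j\big)^+ .
$$
The $j$th holding term has mean at most $h_j\mathbb E[E_j+\lambda_jv_j]$.

The $j$th positive part vanishes if $\lambda_j=1$ or $t<\ell_j$. Otherwise it is at most $\Psi(v_j^+,\bar v_j)/(4\lambda_j)$. Apply (9) along the martingale $\mathbb E[v_j(t)\mid\mathcal A_r]$ for $t-\ell_j\le r\le t$, with $y=\bar v_j(t)$. The mean of this positive part is then at most
$$
\frac2{\lambda_j}\sum_{r=t-\ell_j}^{t-1}\Gamma_k(v_j(t),r). \tag{11}
$$

Finally, average over $k$ and apply Lemma 5 to (10) and (11). The average excess cost is
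$$
\lesssim\frac\iota\alpha\Big(\bar a\beta\sum_i[\![v_i]\!]+\sum_jh_j[\![v_j]\!]\Big)+\sum_j\Big(h_j\lambda_j+\frac{\beta\ell\iota}{\lambda_j}\mathbf 1\{\lambda_j<1\}\Big)[\![v_j]\!].
$$
The last coefficient is at most $2\sqrt{h_j\beta\ell\iota}$, and $h_j\le\sqrt{h_j\beta}$. Some $k$ does at least as well as the average. ∎

### C.6 Proof of Theorem 2

Put
$$\varkappa=\min\Big\{\frac{\log(1/(4\delta))}M,\frac1{2H}\Big\},\qquad \eta=\sqrt{\ell\varkappa/114}<\frac18 .$$
Under $F_\pm$, demand equals $\bar d\mathbf 1$ with probability $p_\pm$ and is zero otherwise, where $(1-p_\pm)^\ell=\frac12\pm\eta$. Then $p_\pm\le\log(8/3)/\ell<1/\ell$, so $F_\pm\in\mathcal D$. Also $1/(2\ell)\le p_-\le1/2$ and $|p_+-p_-|\le16\eta/(3\ell)$. Hence
$$\mathrm{KL}(F_+\|F_-)\le\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{114\,\eta^2}{\ell}=\varkappa .$$

Costs before period $\ell$ do not depend on the policy. Given the history up to period $t$, the expected cost of product $i$ in period $t+\ell$ is at least $C_\pm(I_i(t))$. Here $I_i(t)=X_i(t+\ell)-D_i(t)$ and
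$$C_\pm(z)=\mathbb E\big|z-\bar d\,\mathrm{Bin}(\ell,p_\pm)\big| .$$
A base-stock policy attains $\min C_\pm$ in every such period.

The convex function $C_\pm$ has slope $\pm2\eta$ on $(0,\bar d)$. Let $[z]$ denote $z/\bar d$ clipped to $[0,1]$. Then
$$C_+(z)-\min C_+\ge2\eta\bar d\,[z],\qquad C_-(z)-\min C_-\ge2\eta\bar d\,(1-[z]).$$
For a fixed sample $S$, define
$$f_\pm(S)=\frac1{mH}\sum_{i,t}\gamma^t\,\mathbb E_\pm[I_i(t)].$$
Since $\gamma^\ell\ge1/2$, the gap is at least $\eta m\bar dHf_+(S)$ under $F_+$ and at least $\eta m\bar dH(1-f_-(S))$ under $F_-$.

The position $I_i(t)$ uses only $t$ new demands. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality give $|f_+-f_-|\le\sqrt{H\varkappa/2}\le1/2$. Let $\mathcal B=\{S:f_+(S)\ge1/4\}$. The gap is at least $\eta m\bar dH/4$ on $\mathcal B$ under $F_+$, and on its complement under $F_-$.

The Bretagnolle–Huber inequality [9, Lemma 2.6] states that $\mathbb P(\mathcal B)+\mathbb P'(\mathcal B^c)\ge\frac12\mathrm e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Thus
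$$F_+^M(\mathcal B)+F_-^M(\mathcal B^c)\ge\tfrac12\mathrm e^{-M\varkappa}\ge2\delta,$$
and one of the two probabilities is at least $\delta$. The theorem follows because $4\sqrt{228}<61$. ∎
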